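\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}

\begin{document}

\title{Optimal Reward Design for Coordination of Multiple Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of dynamic systems can be coordinated by giving each system its own reward and letting them learn an equilibrium of the resulting Markov game. We determine what fraction of the optimal performance this method can guarantee in coverage and resource allocation problems, when agents observe their neighbors and the rewards are chosen without knowledge of the dynamics. In static sensor coverage, suitable potential games guarantee $1-1/e$. We show that in the dynamic problem, every design based on a potential game has strict equilibria of arbitrarily small efficiency. If the rewards are also local, such an equilibrium can be the only one, and independent natural policy gradient converges to it from every initialization. Over all reward designs, the best guarantee for strict equilibria is exactly $1/2$. A priority rule attains it. Under this rule, natural policy gradient converges geometrically to an exact Nash equilibrium, with an observation radius no larger than the maximum degree of the network. We obtain the exact optimal guarantees for every concave welfare curve, and work them out for job balancing and sensor coverage.
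\end{abstract}

\section{Introduction}
A designer who cannot control a network of agents centrally can still choose what each agent is rewarded for. The agents then learn their own policies, and the design succeeds if the equilibrium they reach is good for the team. The method is attractive because the rewards can be written down from the team objective alone, without a model of what each agent is able to do.

For one-shot resource allocation, this method is well understood~\cite{mw}. In coverage problems, paying each agent its marginal contribution makes every equilibrium at least half as good as the optimum~\cite{vetta}. A better sharing rule guarantees $1-1/e$~\cite{gairing}, and optimal rules for other objectives can be computed by linear programming~\cite{pcm}. All of these designs produce potential games. Indeed, a generalized potential structure is necessary for a sharing rule to ensure pure equilibria~\cite{gmw}.

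For dynamic systems, the usual counterpart is the Markov potential game (MPG), in which independent policy gradient methods converge~\cite{leonardos,fox}. Such methods can be localized on networks~\cite{qu,zhou}. Shibl and Gupta~\cite{sg} study independent natural policy gradient when each agent observes its $\kappa$-hop neighborhood. They propose it for team problems such as sensor coverage, on the condition that the team objective can be decomposed into local rewards with good equilibria.

Whether that condition can be met has remained open. The closest result is due to Zhang et al.~\cite{zhang}. They show that the static guarantees, including $1/2$ and $1-1/e$ for coverage, survive under decoupled dynamics if every agent sees only its own state. They leave policies that use the states of neighbors as future work. There is reason for caution, since observing earlier moves can make equilibria much worse in particular games~\cite{pst,correa}. Those negative results concern fixed payoffs, however, and do not limit a designer who is free to choose them.

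In this paper, we solve the design problem for welfare that is concave in the number of agents covering each target. The designer may use any functions of what the agents cover, including nonlinear, asymmetric and global ones. We prove three things.
\begin{itemize}
\item No design based on a potential game has a better worst-case guarantee than telling each agent to ignore the others. For coverage, that guarantee is zero. This holds for strict equilibria, and for local rewards it holds even for the best equilibrium.
\item The best guarantee on strict equilibria, over all designs, is the value of an explicit linear program. For coverage, it is $1/2$.
\item A local priority rule attains this value. Under it, independent natural policy gradient with any step size converges to an exact equilibrium with this guarantee. The observation radius does not depend on the number of agents, the discount factor or the accuracy.
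\end{itemize}

The main novelty is the impossibility theory for arbitrary designs. Several ingredients come from earlier work. Priority rules are known in static cost sharing and utility design~\cite{crv,mw2,cs}. Their equilibria are sequential greedy solutions, whose factor $1/2$ is classical~\cite{fnw} and was proved for cooperative planning with decoupled dynamics in~\cite{chen}. Our linear program is the one found by Konda et al.~\cite{konda} for one round of best responses in a static game, and our efficiency bound is a smoothness argument as in~\cite{roughgarden,zhang}. Deterring a move by switching between continuation equilibria is an idea from repeated games~\cite{bk}. The use of Ramsey's theorem to obtain order invariance follows~\cite{ns}.

We set up the problem in Section~\ref{sec:model}, and state and prove the main result in Section~\ref{sec:proposed}. Two applications follow in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusions}.

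\section{Model}
\label{sec:model}
\subsection{Markov Coverage Game}
Fix a discount factor $\gamma\in(0,1)$ and a nondecreasing concave \emph{welfare curve} $w:\mathbb{Z}_{\ge0}\to\mathbb{R}$ with $w(0)=0$ and $w(1)=1$. Plain coverage is the case $w(k)=\min(k,1)$.

A \emph{layout} consists of agents $\mathcal N=\{1,\dots,n\}$, a finite set $\mathcal T$ of targets with values $v_e>0$, and a range $\mathcal T_i\subseteq\mathcal T$ for each agent. The coupling graph $\mathcal G$ joins two agents if their ranges intersect. Let $\Delta$ be its maximum degree and $\mathcal N_i^\kappa$ the $\kappa$-hop neighborhood of $i$. At each time, agent $i$ covers a \emph{footprint} $X_i\subseteq\mathcal T_i$, and the team earns
\[
W(X)=\sum_{e\in\mathcal T}v_e\,w\big(|\{i:e\in X_i\}|\big).
\]
A \emph{system} is a layout together with the following dynamics, in which all sets are finite.
\begin{itemize}
\item The state is $s=(\xi,s_1,\dots,s_n)$, with initial value $s^0$. Here $s_i$ belongs to agent $i$, and $\xi$ is an uncontrolled environment seen by everyone, such as a clock or the position of an event.
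\item Agent $i$ picks an action $a_i\in\mathcal A_i(\xi,s_i)$, and its footprint is a function of $(\xi,s_i,a_i)$.
\item The transitions are $P(s'|s,a)=P_0(\xi'|\xi)\prod_i P_i(s_i'|\xi,s_i,a_i)$.
\end{itemize}
A joint policy $\pi$ consists of stationary randomized policies $\pi_i(a_i|s)$. Its welfare is $J(\pi)=\E\sum_{t\ge0}\gamma^tW(X^t)$, starting from $s^0$. Let $J^*$ be the optimum under centralized control. We consider systems with $J^*>0$, and call $J(\pi)/J^*$ the \emph{efficiency} of $\pi$.

\begin{definition}[Reward Design]
A design assigns to every layout real-valued rewards $r_i(X_1,\dots,X_n)$. We require only that, when all other footprints are empty, an agent strictly prefers covering a single target to covering nothing. The design is
\begin{itemize}
\item \emph{local} if $r_i$ depends only on $X_i$ and on which agents cover each target in $X_i$;
\item \emph{potential} if for every layout there are weights $\nu_i>0$ and a function $\phi$ with
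\[
\nu_i\big(r_i(X)-r_i(X_i',X_{-i})\big)=\phi(X)-\phi(X_i',X_{-i})\quad\text{for all } i,\ X,\ X_i'.
\]
\end{itemize}
\end{definition}

Rewards that violate the requirement admit an equilibrium of zero welfare in some system. Marginal contribution, equal sharing and the rules of~\cite{gairing,pcm} are local and potential. The \emph{team design} $r_i=W$ is potential. So is every design that always yields an MPG, as one sees from systems with a single state.

Let $V_i^\pi(s)$ be the expected discounted reward of agent $i$ from state $s$. Let $Q_i^\pi(s,a_i)$ be the same quantity when its first action is $a_i$ and all other actions are drawn from $\pi$.

\begin{definition}[Equilibrium Joint Policies]
A joint policy $\pi$ is an $\epsilon$-equilibrium if $V_i^{\pi}(s)\ge V_i^{(\pi_i',\pi_{-i})}(s)-\epsilon$ for all $i$, $s$ and $\pi_i'$. It is an equilibrium if this holds with $\epsilon=0$. An equilibrium is \emph{strict} if every $Q_i^\pi(s,\cdot)$ has a unique maximizer.
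\end{definition}

This is the equilibrium notion of~\cite{sg}, and equilibria always exist~\cite{fink}. We use two basic facts about Markov decision processes (MDPs)~\cite{puterman}. First, $\pi$ is an equilibrium exactly when every $\pi_i(\cdot|s)$ is supported on the maximizers of $Q_i^\pi(s,\cdot)$. Second, a history-dependent randomized deviation does no better than the best stationary one.

\subsection{Independent Natural Policy Gradient Algorithm}
With softmax policies, exact gradients and step size $\eta>0$, independent natural policy gradient (NPG) is the update
\begin{equation}
\label{eq:npg}
\pi_i^{t+1}(a_i|s)\ \propto\ \pi_i^t(a_i|s)\exp\Big(\frac{\eta}{1-\gamma}\,Q_i^{\pi^t}(s,a_i)\Big).
\end{equation}
An initialization is any $\pi^0$ with full support. For one agent, the following bound is known. We have rescaled the rewards, and the proof is unchanged when the action set depends on the state.

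\begin{theorem}[Agarwal et al.~\cite{aklm}]
\label{thm:aklm}
In a finite MDP with rewards in $[0,r_{\max}]$ and at most $A$ actions per state, $T$ steps of~\eqref{eq:npg} from the uniform policy give a policy whose value at every state is within
$\epsilon_T=\frac{\log A}{\eta T}+\frac{r_{\max}}{(1-\gamma)^2T}$
of optimal.
\end{theorem}

\subsection{Problem Considered}
The designer knows $w$, $\gamma$ and the layout, but not the dynamics. We measure a design by three guarantees, each an infimum over all systems. The price of anarchy $\PoA$ is the infimum of the efficiency of all equilibria. The strict price of anarchy $\PoA_{\rm s}$ uses only strict equilibria, and so ignores failures caused by ties. The price of stability $\PoS$ uses only the best equilibrium of each system. We ask for the largest possible value of each guarantee, and for an optimal design whose equilibrium can be learned from $\kappa$-hop information.

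\section{Proposed Design}
\label{sec:proposed}
The answer involves two constants. The first is
\[
\rho_0=\lim_{k\to\infty}\frac{w(k)}{k}=\inf_{k\geq 1}\frac{w(k)}{k}.
\]
It is the guarantee of the \emph{selfish design} $r_i=\sum_{e\in X_i}v_e$, in which agents ignore each other. The second is $\rho^*=1/\beta^*$, where $\beta^*$ is the least $\beta$ for which some sequence $u:\mathbb Z_{\ge0}\to[0,\infty)$ satisfies
\begin{equation}
\label{eq:lp}
\sum_{p<y}u(p)+w(z)-z\,u(y)\le\beta\,w(y)\qquad\text{for all integers }y,z\ge0.
\end{equation}
For coverage, $\rho_0=0$ and $\rho^*=1/2$.

\begin{lemma}
\label{lem:lp}
The minimum $\beta^*$ exists, and $\max(\rho_0,\frac12)\le\rho^*\le1$. It is attained by a nonincreasing sequence $u^*$ with $u^*(0)=1$ and $u^*(y)\le\beta^*(w(y+1)-w(y))$ for all $y$.
\end{lemma}

\begin{proof}
Let $\hat w(t)=\sup_z(w(z)-tz)$. This function is nonincreasing and lower semicontinuous, positive for $t<1$, and zero for $t\ge1$. Condition~\eqref{eq:lp} reads $\sum_{p<y}u(p)+\hat w(u(y))\le\beta w(y)$. The cases $y=0,1$ give $u(0)\ge1$ and $\beta\ge1$. By concavity, $u(p)=w(p+1)-w(p)$ is feasible with $\beta=2$. If $\rho_0>0$, then $u\equiv1$ is feasible with $\beta=1/\rho_0$. Truncating $u$ at $1$ preserves feasibility, so by compactness some $u$ attains the minimum.

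Define $u^*(y)$ recursively as the least $t\ge0$ with $\hat w(t)\le E(y)$, where $E(y)=\beta^*w(y)-\sum_{p<y}u^*(p)$. By induction, $u^*(y)$ exists and is at most $u(y)$. Thus $u^*$ is feasible, $u^*(0)=1$, and $E\ge0$. Now
\[
E(y+1)-E(y)=\beta^*(w(y+1)-w(y))-u^*(y).
\]
If this increment were negative, then $u^*(y+1)\ge u^*(y)$, and by concavity the next increment would be no larger. Repeating this gives $E\to-\infty$, a contradiction. So all increments are nonnegative, which gives the remaining claims.
\end{proof}

To define the \emph{priority design}, color $\mathcal G$ properly with colors $1,\dots,\chi$, where $\chi\le\Delta+1$. Let $p_{i,e}(X)$ be the number of agents of lower color than $i$ that cover $e$, and set
\begin{equation}
\label{eq:priority}
r_i(X)=\sum_{e\in X_i}v_e\,u^*\big(p_{i,e}(X)\big).
\end{equation}
This design is local. Let $\mathcal O_i$ consist of $i$ and all agents from which $i$ can be reached by a path of strictly increasing colors. Then $\mathcal O_i\subseteq\mathcal N_i^{\kappa}$ for $\kappa=\chi-1\le\Delta$. We call a joint policy \emph{hierarchical} if each $\pi_i$ depends only on $o_i=(\xi,s_{\mathcal O_i})$. The uniform policy is an example. We can now state our main result.

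\begin{theorem}
\label{thm:main}
For every welfare curve $w$ and every $\gamma\in(0,1)$, the following hold.

\textup{(a)} The largest guarantees in each class of designs are as follows, and all are attained.
\begin{center}
\upshape
\begin{tabular}{lccc}
\toprule
Class of designs & $\PoA$ & $\PoA_{\rm s}$ & $\PoS$\\
\midrule
all & $\rho_0$ & $\rho^*$ & $1$\\
local & $\rho_0$ & $\rho^*$ & $\rho^*$\\
potential & $\rho_0$ & $\rho_0$ & $1$\\
local and potential & $\rho_0$ & $\rho_0$ & $\rho_0$\\
\bottomrule
\end{tabular}
\end{center}

\textup{(b)} Take any design. Put $\rho=\rho_0$ if it is potential, and $\rho=\rho^*$ otherwise. For every $\epsilon>0$, some system with a complete coupling graph has a strict equilibrium of efficiency at most $\rho+\epsilon$, to which NPG converges from an open set of initializations. If the design is local, the system can be chosen so that this is its only equilibrium and NPG converges to it from every initialization.

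\textup{(c)} Under the priority design, in every system, for every $\eta>0$ and every hierarchical initialization, the NPG iterates stay hierarchical. They converge geometrically to an equilibrium of efficiency at least $\rho^*$. If instead the color classes update in increasing order, for $T$ steps each from the uniform policy, the result is an $\epsilon_T$-equilibrium with $J\ge\rho^*(J^*-n\epsilon_T)$.
\end{theorem}

The idea behind the upper bounds is that an agent who is observed can be punished for doing something useful. Since only the first offender has to be punished, a bounded number of punishers can deter arbitrarily many agents. In a potential game influence is mutual, and we use this to make punishment strictly rational. Under priorities, the only agents who can hurt an agent have no reason to react to it. We prove the intermediate results for part (c) first.

\paragraph{Learning under priorities.}
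Linear convergence of NPG in a fixed MDP is known~\cite{khod}. We need a version with errors in which the policy itself converges.

\begin{lemma}
\label{lem:npg}
In a finite MDP, run~\eqref{eq:npg} with $Q^{\pi^t}$ replaced by $\tilde Q^t$, where $e_t=\|\tilde Q^t-Q^{\pi^t}\|_\infty$ tends to zero geometrically. Then $\pi^t$ converges geometrically to an optimal policy.
\end{lemma}

\begin{proof}
For any two policies, we have the performance difference identity
\[
V^{\pi'}-V^{\pi}=(\mathrm{Id}-\gamma P_{\pi'})^{-1}h,\qquad h(s)=\sum_a\pi'(a|s)Q^\pi(s,a)-V^\pi(s).
\]
Exponential tilting by $\tilde Q^t(s,\cdot)$ does not decrease the mean of $\tilde Q^t(s,\cdot)$. Hence $V^{\pi^{t+1}}\ge V^{\pi^t}-2e_t/(1-\gamma)$. The values are bounded and the errors are summable, so $V^{\pi^t}$ has a limit $V$. Both $Q^{\pi^t}$ and $\tilde Q^t$ tend to $Q=r+\gamma PV$.

If $Q(s,a)<Q(s,a')$, then $\log(\pi^t(a|s)/\pi^t(a'|s))$ eventually decreases by at least a fixed amount per step. So the probability of every non-maximizing action vanishes geometrically. It follows that $V(s)=\max_aQ(s,a)$, and hence $V$ and $Q$ are optimal. The identity, with $\pi$ optimal and $\pi'=\pi^t$, now shows that $V^{\pi^t}\to V$ geometrically. Therefore $\tilde Q^t\to Q$ geometrically. The log-ratio of any two maximizing actions then has geometrically small increments, and so converges geometrically.
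\end{proof}

\begin{lemma}
\label{lem:conv}
Under the priority design, NPG from a hierarchical initialization stays hierarchical and converges geometrically to an equilibrium $\pi^\infty$. If a strict equilibrium exists, it equals $\pi^\infty$.
\end{lemma}

\begin{proof}
The reward $r_i$ involves only agents in $\mathcal O_i$. Every $j\in\mathcal O_i\setminus\{i\}$ has lower color than $i$ and satisfies $\mathcal O_j\subseteq\mathcal O_i$. Suppose that each such $j$ uses a policy depending only on $o_j$. Then agent $i$ faces an MDP $M_i$ with state $o_i$, whose rewards and transitions are polynomial in those policies. No other state or policy affects its reward or the transitions of $o_i$. So its optimal Q-function in the full game is that of $M_i$. For hierarchical $\pi$, likewise, $Q_i^\pi$ is the Q-function of $\pi_i$ in $M_i$. Hence~\eqref{eq:npg} preserves hierarchical policies.

We now use induction on the color. Suppose that the policies of lower color than $i$ converge geometrically. Then the MDPs $M_i^t$ converge geometrically to an MDP $M_i^\infty$. Q-functions are Lipschitz in the rewards and transitions, uniformly in the policy. Lemma~\ref{lem:npg} therefore applies in $M_i^\infty$, and $\pi_i^t$ converges geometrically to an optimal policy of $M_i^\infty$. This policy is a best response in the full game.

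Finally, let $\sigma$ be a strict equilibrium that agrees with $\pi^\infty$ on all colors below that of $i$. Then $Q_i^\sigma$ is the optimal Q-function of $M_i^\infty$. Its maximizers are unique, so $\sigma_i=\pi_i^\infty$. Induction gives $\sigma=\pi^\infty$.
\end{proof}

\begin{lemma}
\label{lem:eff}
Under the priority design, every hierarchical $\epsilon$-equilibrium $\pi$ has $J(\pi)\ge\rho^*(J^*-n\epsilon)$.
\end{lemma}

\begin{proof}
Run two copies of the system from $s^0$ that share the environment and are otherwise independent. The first follows $\pi$ and has footprints $X^t$. The second follows an optimal centralized policy and has footprints $Y^t$. Let $y_e^t$ and $z_e^t$ count the agents covering $e$ in the first and second copy.

Agent $i$ can deviate by playing its part in the second copy, while privately simulating the other agents of that copy. The real agents of lower color are unaffected, because $\pi$ is hierarchical. Their footprints and that of $i$ thus have the same joint law as the corresponding $X_j^t$ and $Y_i^t$. Since $u^*$ is nonincreasing and $p_{i,e}(X^t)\le y_e^t$,
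\[
V_i^\pi(s^0)+\epsilon\ \ge\ \E\sum_t\gamma^t\sum_{e\in Y_i^t}v_e\,u^*(y_e^t).
\]
Agents covering the same target have distinct colors, so $\sum_ir_i(X^t)=\sum_ev_e\sum_{p<y_e^t}u^*(p)$. Summing over $i$ and using~\eqref{eq:lp} gives
\[
-n\epsilon\ \le\ \E\sum_t\gamma^t\sum_ev_e\Big(\sum_{p<y_e^t}u^*(p)-z_e^t\,u^*(y_e^t)\Big)\ \le\ \beta^*J(\pi)-J^*.\qedhere
\]
\end{proof}

\paragraph{Reducing an arbitrary design.}
From now on, fix any design. We use only the layouts with $n$ agents and one target, of value $1$, in the range of everyone. Let $F_n(i,S)$ be the reward of $i$ when the set $S$ covers the target. Positive affine changes of a reward do not alter preferences, so we normalize to $F_n(i,\emptyset)=0$ and $F_n(i,\{i\})=1$. For $i\in S$, define the marginal reward
\[
f_n(i,S)=F_n(i,S)-F_n(i,S\setminus\{i\}).
\]
A local design has $F_n(i,S)=0$ for $i\notin S$. We drop the index $n$ when it is clear.

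A \emph{commitment system} is described by a finite set of locations $\omega$ with weights $\mu(\omega)$. Each agent has a stage in $\{0,1,2\}$ and a finite menu of options, and each option covers a set of locations. An agent with one option is called \emph{passive}.

The dynamics are as follows. The environment runs through $0,1,2$, jumps to a location $\omega$ with probability proportional to $\mu(\omega)$, and then enters an absorbing state. The state of an agent is one of its options. When $\xi$ equals its stage, its action overwrites this state. At other times it has one action and keeps its state. It covers the target exactly when $\xi$ is a location covered by its option.

Thus each agent chooses once, after seeing the choices of the earlier stages. If $S_\omega$ is the set of agents whose final options cover $\omega$, then up to a positive factor the payoff of $i$ and the welfare are
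\[
\sum_\omega\mu(\omega)F(i,S_\omega)\qquad\text{and}\qquad\sum_\omega\mu(\omega)\,w(|S_\omega|).
\]
The random location has made an arbitrary design additive.

Call a deterministic joint policy $\sigma$ \emph{forced} if the agents can be listed so that the following holds. For every $i$ and $s$, the action $\sigma_i(s)$ is the unique maximizer of $Q_i^\pi(s,\cdot)$ whenever $\pi$ agrees with $\sigma$ on the agents listed before $i$.

\begin{lemma}
\label{lem:forced}
NPG converges to a strict equilibrium from all sufficiently close initializations. A forced policy is a strict equilibrium and the only equilibrium, and NPG converges to it from every initialization.
\end{lemma}

\begin{proof}
The map $\pi\mapsto Q_i^\pi$ is continuous on the compact set of joint policies. Let $\sigma$ be a strict equilibrium. For small $\epsilon$, on the set where $\pi_i(\sigma_i(s)|s)>1-\epsilon$ for all $i$ and $s$, the action $\sigma_i(s)$ beats every other action by a fixed margin. This set is then invariant under~\eqref{eq:npg}, and the log-odds of $\sigma_i(s)$ grow linearly.

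A forced $\sigma$ is a strict equilibrium by definition, and induction along the list shows that every equilibrium equals it. If the iterates of the agents listed before $i$ converge to $\sigma$, then by compactness $\sigma_i(s)$ eventually beats every other action by a fixed margin. Hence $\pi_i^t\to\sigma_i$.
\end{proof}

\begin{lemma}
\label{lem:ramsey}
At least one of the following holds.
\begin{itemize}
\item[\textup{(i)}] There are commitment systems with forced policies of arbitrarily small efficiency.
\item[\textup{(ii)}] There is a \emph{limit rule} $g:\mathbb Z_{\ge0}^2\to\mathbb R$, with $g(0,0)=1$, that has the following property. For every $M$ and $\tau>0$, there are $n$ and a set $I$ of $M$ agents such that
\[
|f_n(i,S)-g(p,q)|\le\tau\qquad\text{for all } i\in S\subseteq I,
\]
where $p$ and $q$ count the members of $S$ numbered below and above $i$.
\end{itemize}
\end{lemma}

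\begin{proof}
Suppose first that, for some $k$, the values $|f_n(i,S)|$ with $|S|=k$ are unbounded. Take one with a large value $L$. Use a location $\omega_1$ of weight $1$, and a location $\omega_2$ of weight $2/L$ that the agents of $S\setminus\{i\}$ cover passively. Agents outside $S$ cover nothing. If $f_n(i,S)>0$, give $i$ the options $\{\omega_1\}$ and $\{\omega_2\}$. Otherwise give it $\{\omega_1,\omega_2\}$ and $\emptyset$. In both cases the second option is strictly better, and the efficiency is at most $2k/L$. This gives (i).

Otherwise, fix $M$. The values with $|S|\le M$ lie in a bounded interval, which we cut into pieces of length at most $1/M$. Classify each such $S$ by the list of pieces containing $f_n(i,S)$, for $i\in S$ in increasing order. The number of classes does not depend on $n$. Apply the finite Ramsey theorem to each of the sizes $1,\dots,M$. For large $n$, we get $M$ agents among which the class of a subset depends only on its size. This yields a function $g_M(p,q)$, defined for $p+q<M$, that approximates $f_n$ on these agents within $1/M$. A diagonal subsequence of the $g_M$ converges pointwise to some $g$. Passing to subsets of these sets of agents gives (ii).
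\end{proof}

In the remaining lemmas we assume (ii). Each construction fixes the number $M$ of agents it needs and their relative order, and then places them in $I$ with $\tau$ sufficiently small. Agents outside $I$ are passive and cover nothing. We may reverse the order of the agents, which exchanges $p$ and $q$. We call $g$ \emph{two-sided} if it depends on both of its arguments. Otherwise it is a priority rule, and the next lemma applies. It is a version of the tightness result of~\cite{konda} that has no ties and allows shares of either sign.

\begin{lemma}
\label{lem:onesided}
If $g$ is not two-sided, then for every $\beta\in(0,\beta^*)$ some commitment system has a forced policy of efficiency less than $1/\beta$.
\end{lemma}

\begin{proof}
We may assume that $g(p,q)=u(p)$. Let $\mathcal Y$ be the set of $y\ge0$ such that $u(p)>0$ for all $p<y$. For $y\in\mathcal Y$ and integers $z\ge0$, put
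\[
\Lambda(y,z)=\sum_{p<y}u(p)-z\,u(y),\qquad \Gamma(y,z)=w(z)-\beta w(y).
\]
We claim that some convex combination of the points $(\Lambda,\Gamma)$ has both coordinates positive. If not, separation from the open quadrant gives $\lambda,\lambda'\ge0$, not both zero, with $\lambda\Lambda+\lambda'\Gamma\le0$ at all these points. Since $\Lambda(1,0)=1$, we have $\lambda'>0$, and we take $\lambda'=1$. Define $\tilde u=\lambda\max(u,0)$ on $\mathcal Y$ and $\tilde u=0$ elsewhere. Then $(\tilde u,\beta)$ satisfies~\eqref{eq:lp} for $y\in\mathcal Y$. If $\mathcal Y$ has a largest element $y_0$, then $\tilde u(y_0)=0$, and the constraints for $y>y_0$ follow from those for $y_0$. This contradicts $\beta<\beta^*$.

So there are finitely many types $(y_h,z_h)$ and weights $\mu_h>0$ such that
\[
K:=\sum_h\mu_h\sum_{p<y_h}u(p)\ >\ K':=\sum_h\mu_hz_hu(y_h),\qquad \sum_h\mu_hw(z_h)>\beta\sum_h\mu_hw(y_h).
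\]
Since $\Lambda(0,z)\le0$, some $y_h$ is positive, and so $K>0$. Take an integer $Z\ge\max(1,\max_hz_h)$.

For each layer $l\in\{0,\dots,L\}$, group $j\in\mathbb Z/Z\mathbb Z$ and type $h$, create a site $(l,j,h)$. It is a copy of $[0,1)$ with weight density $\mu_h$, and it has $y_h$ agents as its owners. Number the agents layer by layer. An owner $i$ with $p$ lower co-owners gets the share $\alpha_i=\mu_hu(p)/K>0$. For fixed $(l,j)$ the shares sum to one, so we partition $[0,1)$ into intervals $I_i$ of these lengths.

All agents move at stage $0$. The option \emph{home} covers the agent's own site. An agent $i$ in layer $l\ge1$ and group $j$ also has the option \emph{away}. It covers $I_i$ in the sites $(l-1,j+r,h)$, for all $h$ and $0\le r<z_h$. Cutting at all endpoints gives finitely many locations.

Suppose that all agents below $i$ stay home. Whatever the higher agents do, the marginal reward of $i$ is $\alpha_iK$ at home and $\alpha_iK'$ away, up to errors that vanish with $\tau$. Hence staying home is forced, with welfare $(L+1)Z\sum_h\mu_hw(y_h)$. If every agent who can go away does so, then each point of a type-$h$ site in layers $0,\dots,L-1$ is covered at least $z_h$ times. The welfare is then at least $LZ\sum_h\mu_hw(z_h)$. Taking $L$ large completes the proof.
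\end{proof}

\paragraph{Making punishment rational.}
The next lemma ties the choices of two agents together, at a cost in weight that does not depend on the size of their menus. Let the options carry labels, and let $x_j$ be the label chosen by agent $j$. For disjoint sets of agents $U$ and $H$, define
\[
D_i(U,H)=2^{-|U|}\sum_{S\subseteq U}(-1)^{|U\setminus S|}F(i,H\cup S).
\]

\begin{lemma}
\label{lem:link}
Let $j,l\in U$ be distinct and let $c\in\mathbb R$. One can add locations of total weight $|c|$, covered only by agents of $U\cup H$, that add to the payoff of every agent $i$ a constant plus $c\,D_i(U,H)\,\ind[x_j=x_l]$. We call these locations a \emph{link} between $j$ and $l$ with coefficient $c$.
\end{lemma}

\begin{proof}
Assume that $c\neq0$. A location consists of a sign $\zeta_x$ for each label $x$, together with signs $(\psi_r)_{r\in U}$ whose product is $\operatorname{sign}c$. All locations have equal weight, and the agents of $H$ always cover them. Put $\psi'_r=\psi_r\zeta_{x_r}$ for $r\in\{j,l\}$, and $\psi_r'=\psi_r$ otherwise. Agent $r\in U$ covers the location when $\psi'_r=1$.

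Consider a uniformly random location. If $x_j\ne x_l$, then $\psi'$ is uniform on $\{\pm1\}^U$. If $x_j=x_l$, it is uniform on the vectors with product $\operatorname{sign}c$. So the locations covered by exactly $H\cup S$ have total weight $2^{-|U|}\big(|c|+c\,(-1)^{|U\setminus S|}\ind[x_j=x_l]\big)$. Multiply by $F(i,H\cup S)$ and sum over $S\subseteq U$.
\end{proof}

For $i\in U$, pairing $S$ with $S\setminus\{i\}$ gives
\begin{equation}
\label{eq:D}
D_i(U,H)=2^{-|U|}\sum_{i\in S\subseteq U}(-1)^{|U\setminus S|}f(i,H\cup S).
\end{equation}
We reserve enough of the lowest and highest agents of $I$ as passive \emph{helpers}. Let $H_{p,q}$ consist of $p$ low and $q$ high helpers. Equation~\eqref{eq:D} has two consequences.
\begin{itemize}
\item[(F1)] Let $i,j\in I$ be distinct non-helpers. Up to an error of $2\tau$, the number $4D_i(\{i,j\},H_{p,q})$ equals $g(p+1,q)-g(p,q)$ if $j<i$, and $g(p,q+1)-g(p,q)$ if $j>i$.
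\item[(F2)] For a potential design, the numbers $D_i(U,H)$ with $i\in U$ are positive multiples of one alternating sum of values of $\phi$. If one of them is nonzero, all are.
\end{itemize}

The last two lemmas share a \emph{basic construction}. Let $g_0=\inf g\in[-\infty,1]$ and fix $\delta>0$. Choose $(p^*,q^*)$ with $g(p^*,q^*)<\max(g_0,0)+\delta$. There are locations $\ell_1,\dots,\ell_{k+1}$ of weight $1$, and two kinds of agents.
\begin{itemize}
\item There are $k$ \emph{workers}, indexed $1,\dots,k$, who move at stage $0$. Worker $i$ either \emph{leaves} (label $i$) and covers $\ell_i$, or \emph{stays} (label $0$) and covers its home. If $g_0>0$, all workers share one home of weight $1+2\delta/g_0$. Otherwise, each has its own home of weight $2\delta$.
\item There is a set $\mathcal P$ of \emph{punishers}, with $p^*$ below all workers and $q^*$ above them. A punisher chooses a label $y\in\{1,\dots,k+1\}$ and covers $\ell_y$.
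\end{itemize}
For small $\tau$, whatever the other workers do,
\begin{equation}
\label{eq:deter}
\text{marginal reward of worker $i$ from its home}\ \ge\ f(i,\mathcal P\cup\{i\})+\delta/2.
\end{equation}
Put $B=1+\max_{p+q\le|\mathcal P|}|g(p,q)|$. By changing its option, a punisher changes its payoff from the locations $\ell_y$ by at most $2B$. The \emph{first offender} is the least index of a leaving worker, or $k+1$ if none leaves.

Below, $O(1)$ denotes a bound independent of $k$. The further locations that we add will contribute $O(1)$ welfare when all workers stay. The welfare is then at most $(1+2\delta/g_0)w(k)+O(1)$ if $g_0>0$, and $2\delta k+O(1)$ otherwise. The optimum is at least $k$. Hence, for small $\delta$ and then large $k$,
\begin{equation}
\label{eq:bad}
\text{a policy under which all workers stay has efficiency at most }\rho_0+\epsilon.
\end{equation}

\begin{lemma}
\label{lem:general}
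For every $\epsilon>0$, some commitment system has an equilibrium of efficiency at most $\rho_0+\epsilon$. It can be taken to be strict if the design is potential or $g$ is two-sided.
\end{lemma}

\begin{proof}
\emph{Case 1: $g_0=1$.} Take $p^*=q^*=0$. By~\eqref{eq:deter}, staying is strictly dominant, so it is forced.

\emph{Case 2: $g(p,q)<0$ for some $(p,q)$.} Omit the punishers. Add a location of weight $2/|g(p,q)|$, covered by $H_{p,q}$ and by every leaving worker. A worker who leaves alone gives up its home, gains $1$ at $\ell_i$, and loses $2$ at the new location, up to an error that vanishes with $\tau$. So it is a strict equilibrium for all to stay.

\emph{Case 3: $0\le g_0<1$.} Since $g(0,0)=1$, some unit step strictly decreases $g$. We may assume that it increases the first argument, with the second equal to $q$. The nonnegative sequence $g(\cdot,q)$ then cannot be affine. So there is a $p$ with
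\[
d:=\tfrac1{16}\,|g(p+2,q)-2g(p+1,q)+g(p,q)|>0.
\]
Give each punisher $j$ two \emph{partners} of its own, numbered below it, with options labeled $1,\dots,k+1$. Partners cover only link locations. All punishers and partners move at stage $1$.

Let $U$ be one such triple, and write $D_r=D_r(U,H_{p,q})$. By~\eqref{eq:D}, $|D_j|\ge d$ for small $\tau$. For $r\in U$, choose $t_r=\pm(2B+1)/d$ so that $t_rD_r\ge0$. For each pair $\{r,r'\}\subset U$, with third member $r''$, add a link between $r$ and $r'$ that uses $(U,H_{p,q})$ and has coefficient $(t_r+t_{r'}-t_{r''})/2$. The two coefficients of the pairs containing $r$ sum to $t_r$. So if all three agents choose the same label, a deviation by $r$ costs it exactly $t_rD_r$ on these links. This cost is nonnegative for a partner and at least $2B+1$ for the punisher. The links have total weight $O(1)$, and each of their locations is covered by $O(1)$ agents.

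Let all workers stay, and let all stage-$1$ agents choose the first offender. At every stage-$1$ state, no partner gains by deviating, and a deviating punisher loses at least $1$. Now suppose that worker $i$ alone leaves. The stage-$1$ agents still agree, so its payoff from the links is unchanged. The punishers move from $\ell_{k+1}$ to $\ell_i$. Its payoff from these two locations changes by
\[
F(i,\mathcal P\cup\{i\})-F(i,\mathcal P)=f(i,\mathcal P\cup\{i\}).
\]
By~\eqref{eq:deter}, it loses strictly more by giving up its home. We therefore have an equilibrium, and only the partners can be indifferent.

If the design is potential, (F2) gives $D_r\ne0$ for the partners, so the equilibrium is strict. If $g$ is two-sided, (F1) provides a link between each partner and its punisher that gives the partner a positive bonus for agreeing. Add these links, with coefficients of size at most $1$ and so small that each changes the punisher's margin by less than $1/4$. The equilibrium becomes strict, and the workers' comparison is unchanged. In all cases,~\eqref{eq:bad} bounds the efficiency.
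\end{proof}

\begin{lemma}
\label{lem:local}
Suppose that the design is local, and that it is potential or $g$ is two-sided. Then for every $\epsilon>0$, some commitment system has a forced policy of efficiency at most $\rho_0+\epsilon$.
\end{lemma}

\begin{proof}
If $g$ is constant, use Case 1 above. Otherwise, we may assume that $g(p+1,q)\ne g(p,q)$ for some $(p,q)$. Put $H=H_{p,q}$. In the basic construction, let the punishers move at stage $2$. Add a \emph{monitor} $m$ as the lowest non-helper. It moves at stage $1$ and has options labeled $1,\dots,k+1$. Also add a passive agent with label $k+1$. These two agents cover only link locations.

By (F1), there is a $d>0$, independent of $k$, such that $|D_j(\{m,j\},H)|\ge d$ for every other non-helper $j\in I$. There is also a helper set $H'$ of size $O(1)$ such that $D_m(\{m,j\},H')\ne0$ for every such $j$. This follows from (F2) with $H'=H$ for a potential design, and from (F1) if $g$ is two-sided. These last numbers may be arbitrarily small.

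Using $H$, link each punisher to the monitor so that the punisher receives a bonus $2B+1$ for agreeing. Using $H'$, link the monitor to each worker $i$ so that the monitor receives a bonus $b_i$ for agreeing. Link it in the same way to the new passive agent, with bonus $b_{k+1}$. Choose $b_1>\dots>b_{k+1}>0$ so small that these $k+1$ links have total weight at most $1$, and that each worker's payoff from its link varies by less than $\delta/4$. All links together contribute $O(1)$ welfare. Since the design is local, an agent earns nothing at locations that it does not cover.

List the punishers first, then the monitor, and then the workers in order. Each punisher strictly prefers to copy the monitor, whatever the others do. Given this, the links with the punishers add exactly a constant to the monitor's payoff. Apart from constants, the monitor receives $b_y$ if $y$ is a leaving worker or $y=k+1$, and nothing otherwise. So it strictly prefers the first offender. Finally, suppose that workers $1,\dots,i-1$ stay. If worker $i$ leaves, it is the first offender whatever the later workers do, and it receives $f(i,\mathcal P\cup\{i\})$ at $\ell_i$. By~\eqref{eq:deter}, it strictly prefers to stay. The policy is therefore forced, and~\eqref{eq:bad} applies.
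\end{proof}

\textbf{Proof of Main Result (Theorem~\ref{thm:main}):}
The first claims of (c) are Lemmas~\ref{lem:conv} and~\ref{lem:eff}. When the colors update in turn, each agent runs NPG in a fixed MDP $M_i$, which later updates do not change. Theorem~\ref{thm:aklm} and Lemma~\ref{lem:eff} then give the last claim.

For (b), by Lemma~\ref{lem:forced}, it suffices to find a strict equilibrium of the stated efficiency that is forced when the design is local. Alternative (i) of Lemma~\ref{lem:ramsey} gives one at once, so assume (ii). If the design is potential or $g$ is two-sided, use Lemmas~\ref{lem:general} and~\ref{lem:local}, together with $\rho_0\le\rho^*$. Otherwise, use Lemma~\ref{lem:onesided}.

For (a), Lemmas~\ref{lem:ramsey} and~\ref{lem:general} give the upper bounds in the first column, and (b) gives the other nontrivial upper bounds. The priority design attains the entries $\rho^*$, by Lemmas~\ref{lem:conv} and~\ref{lem:eff}. The team design attains the entries $1$, since a deterministic centralized policy that is optimal at every state is an equilibrium.

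The selfish design is local and potential. Under it, each agent in an equilibrium $\pi$ solves its own MDP on $(\xi,s_i)$. It therefore earns at least as much as under a centralized optimum $\pi^*$. Since $\rho_0k\le w(k)\le k$,
\[
J(\pi)\ \ge\ \rho_0\sum_iV_i^\pi(s^0)\ \ge\ \rho_0\sum_iV_i^{\pi^*}(s^0)\ \ge\ \rho_0J^*.
\]
So the selfish design attains the entries $\rho_0$. \hfill$\blacksquare$

\medskip
The proof gives two further conclusions. First, it uses the potential property only on one-target layouts. A design that treats agents with equal ranges symmetrically has this property there, because its marginal rewards depend only on $|S|$. So the upper bounds for potential designs hold for all symmetric designs too.

Second, priorities are necessary in an asymptotic sense. If $\PoA_{\rm s}>\rho_0$, then a limit rule exists, and every limit rule depends on exactly one of its arguments. On arbitrarily large sets of agents, the normalized marginal rewards of the design are therefore arbitrarily close to those of a priority rule.

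\section{Illustrative Examples}
\label{sec:examples}
We now evaluate Theorem~\ref{thm:main} in closed form for two applications.

\subsection{Job Balancing Game Problem}
Let the targets be servers that can each complete $b$ jobs per step. Each agent sends one job to every server in its footprint, and its state determines which footprints are available. Throughput corresponds to $w(k)=\min(k,b)$. Thus $\rho_0=0$, and no potential design guarantees any fraction of the optimal throughput at its strict equilibria.

To compute $\rho^*$, put $\lambda=1+1/b$ and $h=1-u$. For $0\le u\le1$, the left side of~\eqref{eq:lp} is largest at $z=b$. For $y\le b$, the constraint becomes
\[
b\,h(y)\le(\beta-1)y+\sum_{p<y}h(p).
\]
By induction, $h(y)\le(\beta-1)(\lambda^y-1)$. Lemma~\ref{lem:lp} gives $u^*(b)=0$, so $\beta^*-1\ge1/(\lambda^b-1)$. Taking equality throughout, and $u=0$ beyond $b$, is feasible. Hence
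\[
\rho^*=1-\Big(1+\frac1b\Big)^{-b},\qquad u^*(p)=\max\Big(0,\frac{\lambda^b-\lambda^p}{\lambda^b-1}\Big).
\]
The guarantee is $1/2$ for $b=1$ and $5/9$ for $b=2$, and it tends to $1-1/e$. It coincides with the optimal deterministic competitive ratio for online $b$-matching~\cite{kp}.

\subsection{Sensor Coverage Problem}
\textit{Rewards}. Suppose that sensor $i$ detects an event at site $e$ with a probability $\varphi_{i,e}$ determined by its state and action. The welfare is $\sum_ev_e\big(1-\prod_i(1-\varphi_{i,e})\big)$. This is a coverage problem. Replace each site by the cube $[0,1]^n$, let sensor $i$ cover the points whose $i$-th coordinate is below $\varphi_{i,e}$, and take the finitely many resulting cells as targets. So $\rho_0=0$ and $\rho^*=1/2$. The marginal contribution reward and the priority reward are, respectively,
\[
\sum_ev_e\,\varphi_{i,e}\prod_{j\ne i}(1-\varphi_{j,e})\qquad\text{and}\qquad\sum_ev_e\,\varphi_{i,e}\prod_{j\text{ of lower color than }i}(1-\varphi_{j,e}).
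\]
Dropping these factors from the product raises the guarantee of NPG from $0$ to the optimal $1/2$. If the coupling graph is an even ring, such as the $20$-agent ring in~\cite{sg}, then two colors suffice and $\kappa=1$ gives an exact equilibrium.

\textit{A bad instance for marginal contribution}. For this design, Lemma~\ref{lem:local} has a simple form with certain detection, deterministic dynamics and $k+2$ sensors. There are targets $\ell_1,\dots,\ell_k$ of value $1$, and homes $h_1,\dots,h_{k+1}$, where $h_i$ has value $2^{-i}$. There are also signal targets $\zeta\in\{\pm1\}^{k+1}$, of equal value and total value $5$. The sensors commit in three stages and then cover their targets at the same time.
\begin{itemize}
\item Worker $i\le k$ chooses $h_i$ or $\ell_i$.
\item A monitor chooses $y\le k+1$, and covers $h_y$ and the signals with $\zeta_y=1$.
\item A punisher chooses $y'\le k+1$, and covers the signals with $\zeta_{y'}=-1$, and also $\ell_{y'}$ if $y'\le k$.
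\end{itemize}
The punisher earns at least $5/2$ if $y'=y$ and at most $9/4$ otherwise, so it copies the monitor. The monitor then takes the most valuable vacant home. The first worker to leave would thus earn nothing, and all workers stay. The unique equilibrium covers a value below $6$, while the optimum covers at least $k+5$. Hence NPG converges, from every initialization, to efficiency below $6/(k+5)$. If the same sensors could not observe each other, every equilibrium would have efficiency at least $1/2$~\cite{vetta,zhang}.

\section{Conclusion \& Future Work}
\label{sec:conclusions}
We determined the best efficiency that reward design can guarantee for dynamic systems that observe each other. The potential games that succeed in static problems give no worst-case advantage over uncoordinated behavior. A priority rule is optimal among all designs for strict equilibria, and among local designs even for the best equilibrium. It also makes independent natural policy gradient exactly local.

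Our worst-case systems are specially constructed and have agents of large degree. The optimal guarantee for a fixed degree, or for sensors restricted to simple motion on a grid, remains open. So do the guarantees of randomized designs, the version with sampled gradients, and the analogous question for tolls in dynamic congestion games.

\end{document}
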